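# How Far Can the Secrecy Capacity Exceed the Single-Letter Rate When the Eavesdropper's Channel Is Uncertain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite wiretap channels with a known main channel. The eavesdropper's channel is one of $k$ candidates and stays fixed during transmission. She also reads a fraction $\alpha<1$ of each block. Let $C$ be the secrecy capacity, $R_{\rm SL}$ the standard single-letter rate with time sharing, and $\Lambda=(1-\alpha)\log|\mathcal X|$. For $k=2$, we prove that $C\le R_{\rm SL}+\frac14(\Lambda-R_{\rm SL})$. On suitable input alphabets, equality occurs for every $\alpha$ and every rational $R_{\rm SL}/\Lambda\in[0,1]$. For arbitrary $k$, we prove that $C-R_{\rm SL}<0.38\Lambda$; the best constant for $k\ge3$ remains open. For binary inputs and every $k\ge2$, we construct channels with $R_{\rm SL}=0$ whose capacity is within a factor $1+\epsilon$ of $(\sum_s1/C_s)^{-1}$, where $C_s>0$ is the capacity against candidate $s$ alone. Secret sharing across explicit codes always achieves this rate, so this guarantee cannot be improved by any constant factor.

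## I. Introduction

When the eavesdropper's channel is known, the secrecy capacity has a single-letter formula [2], [3]. In the compound model [4], [5], her channel is only known to lie in a given set, and the standard achievable rate takes the worst case inside this formula. That rate is optimal for degraded eavesdroppers [4] and for noisier ones [6], and it remains the benchmark for recent one-shot bounds [7]. Chou [1] achieves it with explicit binary-input codes, in a model that also includes type II access [8]–[10]. Since [1] reaches the best known single-letter rates, it is natural to ask how much any other code could add.

Some gain is known to be possible. Separate codebooks can outperform a single codebook on parallel channels [11], [12], and indirect decoding helps with two legitimate receivers [13]. For $\alpha=0$, a multi-letter capacity formula is available [5], but it does not indicate the size of the gain. The usual upper bound [4] treats each eavesdropper separately. We are not aware of an earlier sharp bound on the capacity in terms of the single-letter rate.

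This paper makes four contributions.

(i) For two candidate eavesdroppers, we show that no code gains more than one quarter of the distance from $R_{\rm SL}$ to the trivial bound $\Lambda$. The bound is attained at every rational value of $R_{\rm SL}/\Lambda$.

(ii) For any number of candidates, we bound the gain by $0.38\Lambda$. If each candidate reads a subset of the bits of an input symbol, the sharp bound is $\Lambda/4$.

(iii) In the binary-input model of [1], we show that not knowing the eavesdropper can cost a factor arbitrarily close to $k$, which is the largest possible. In our examples the rate of [1] is zero, and a simple combination of the codes of [1] is nearly optimal.

(iv) For two candidates, $\alpha=0$, and large input alphabets, we show that $C$ can be almost the Shannon capacity of the main channel while $R_{\rm SL}=0$.

Our approach to (i) and (ii) compares the actual eavesdropper with one whose state is redrawn at every channel use. A code of rate above $R_{\rm SL}$ must leak the excess to the latter. We bound this leakage with sampling inequalities for submodular functions [14]–[16]. For (iii), we use the fact that revealing a few random inputs decorrelates the others [17], [18]. This lets us bound all $k$ secrecy rates through one common distribution of posteriors.

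The coding schemes are simple. The channels that attain (i) are erasure analogues of the parallel channels in [11], [12], and secret sharing across time slots is probably folklore. The new results are the converses and the examples in (iii) and (iv).

Section III gives the model, Section IV the results, and Section V the codes. Sections VI–IX contain the converses, Section X proves (iv), and Section XI concludes.

## II. Notation

Logarithms are in base 2, and $h$ is the binary entropy. We write $X^{1:n}=(X^1,\dots,X^n)$ and $X[\mathcal A]=(X^i)_{i\in\mathcal A}$. A random set of density $t$ contains each index independently with probability $t$. We write $a\lesssim b$ for $a\le b+o(n)$. For a set function $f$, let $f(\mathcal O|\mathcal O')\triangleq f(\mathcal O\cup\mathcal O')-f(\mathcal O')$.

The *information function* of a binary-input channel maps $p\in[0,1]$ to the mutual information between a Bernoulli$(p)$ input and the output.

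## III. Model and known results

All alphabets are finite, $|\mathcal X|\ge2$, and $\alpha\in[0,1)$. The main channel $p_{Y|X}$ and the eavesdropper channels $p_{Z(s)|X}$, $s\in\mathfrak S\triangleq\{1,\dots,k\}$, are memoryless. The state $s$ is constant over the whole transmission and unknown to the legitimate users.

**Definition 1.** A code over $B$ blocks of length $N$ consists of a uniform message $M$, a stochastic encoder $M\mapsto X^{1:n}$ with $n=NB$, and a decoder $Y^{1:n}\mapsto\widehat M$.

**Definition 2.** Let $\mathbb A$ be the family of sets with at most $\alpha N$ positions in each block. A rate $R$ is achievable if there are codes with $N\to\infty$, $H(M)\ge nR$, $\mathbb P[\widehat M\ne M]\to0$, and
$$\max_{s\in\mathfrak S,\ \mathcal A\in\mathbb A}I\big(M;Z^{1:n}(s),X[\mathcal A]\big)\to0.$$
The secrecy capacity $C$ is the supremum of the achievable rates.

For $\mathcal X=\{0,1\}$, this is the setting of [1, Theorem 7]. Our upper bounds also apply when the type II budget is spread freely over the blocks, since that eavesdropper is stronger.

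For a pair $(U,X)$ with $U-X-(Y,Z(s))$, define
$$\Delta_s(U)\triangleq I(U;Y)-\alpha I(U;X)-(1-\alpha)I(U;Z(s)).$$

**Theorem 1** ([3], [9]). If the state is known to be $s$, the secrecy capacity is $C_s\triangleq\max_{p_{UX}}\Delta_s(U)$, and $|\mathcal U|\le|\mathcal X|$ suffices. In particular, $C\le\min_sC_s$.

The converse in Theorem 1 carries over to the blockwise model by Lemma 2 below.

**Theorem 2** ([1, Theorem 7]). If $\mathcal X=\{0,1\}$, explicit codes achieve every rate below $\max_{|\mathcal U|\le2}\min_s\Delta_s(U)$.

For a given rate, these codes need only a fixed number of blocks, and their sequence of block lengths can be chosen independently of the channel.

We measure $C$ against the most generous version of this rate,
$$R_{\rm SL}\triangleq\sup\ \min_{s\in\mathfrak S}\ \sum_j\theta_j\Delta_s(U_j).$$
The supremum is over finite probability vectors $(\theta_j)$ and pairs $(U_j,X_j)$ with arbitrary finite auxiliary alphabets. Thus $R_{\rm SL}$ is nonnegative and at least the rate of Theorem 2. Finally, let $\Lambda\triangleq(1-\alpha)\log|\mathcal X|$.

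## IV. Statement of main results

**Theorem 3.** If $k=2$, then
$$C\le R_{\rm SL}+\tfrac14(\Lambda-R_{\rm SL}).\tag{1}$$
For every $\alpha\in[0,1)$ and all integers $m,l\ge0$, not both zero, there is a channel with $\mathcal X=\{0,1\}^{2m+l}$ and $R_{\rm SL}=(1-\alpha)l$ for which (1) is an equality. Explicit codes achieve its capacity.

The ratio $R_{\rm SL}/\Lambda=l/(2m+l)$ takes every rational value in $[0,1]$. The largest gap, $R_{\rm SL}=0$ and $C=\Lambda/4$, already occurs with four input symbols.

**Theorem 4.** For every $k$,
$$C-R_{\rm SL}\le\min\left\{\frac{k-1}{2k},\ \frac{e}{3e-1}\right\}\Lambda<0.38\Lambda.$$
If $\mathcal X=\{0,1\}^m$ and each $Z(s)$ consists of the bits of $X$ in a set $\mathcal J_s\subseteq\{1,\dots,m\}$, then $C-R_{\rm SL}\le\Lambda/4$ for every main channel. This constant is sharp for every $k\ge2$.

**Theorem 5.** Let $\mathcal X=\{0,1\}$, $k\ge2$, and $\alpha\in[0,1)$.

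1. If all the $C_s$ are positive, explicit codes achieve every rate below $R_{\rm H}\triangleq(\sum_s1/C_s)^{-1}$.
2. For all $c_1,\dots,c_k\in(0,1]$ and $\epsilon\in(0,1)$, there are a channel and a scale $\kappa>0$ such that
$$|C_s-\kappa c_s|\le\epsilon\kappa c_s\ \text{ for all }s,\qquad R_{\rm SL}=0,\qquad C\le(1+\epsilon)R_{\rm H}.$$

With equal $c_s$, the upper bound $\min_sC_s$ exceeds $C$ by a factor arbitrarily close to $k$. The scale $\kappa$ in our construction is small, so part 2 concerns ratios of rates.

## V. Coding schemes

### A. Primitives

We use the codes of Theorem 2 and additive secret sharing. Write $M=M_1\oplus\dots\oplus M_k$ with independent uniform shares, and encode the shares independently. Let $O_j$ be the eavesdropper's observation of the $j$th transmission.

**Lemma 1.** If the pairs $(M_j,O_j)$ are independent, then $I(M;O_1,\dots,O_k)\le I(M_s;O_s)$ for every $s$.

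*Proof.* The collection $D=(M_j,O_j)_{j\ne s}$ is independent of $M$. It is also independent of $(M_s,O_s)$. Hence $I(M;D,O_s)=I(M_s;O_s|D)=I(M_s;O_s)$. ∎

### B. Sharing across time: part 1 of Theorem 5

Divide the blocks into $k$ slots, where slot $s$ takes a fraction arbitrarily close to $R_{\rm H}/C_s$. In slot $s$, send $M_s$ with the code of Theorem 2 designed for state $s$ alone. A fixed number of independent copies of that code can be used to fill the slot.

The receiver decodes every share. In state $s$, Lemma 1 bounds the total leakage by the leakage in slot $s$, which vanishes. Every rate below $R_{\rm H}$ is therefore achieved.

### C. Sharing across bits: equality in Theorem 3

Let $X=(X_0,X_1,X_2)$, where $X_0$ has $l$ bits and $X_1,X_2$ have $m$ bits each. Set $Z(s)=X_s$ for $s=1,2$. With probability $\alpha$, the receiver observes $X$. Otherwise, he observes $(X_0,X_1)$ or $(X_0,X_2)$ with equal probability. He knows which case occurs. For every $U$,
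$$\frac{\Delta_1(U)+\Delta_2(U)}2=\frac{1-\alpha}2\big[I(U;X_0|X_1)+I(U;X_0|X_2)\big]\le(1-\alpha)l.$$
Taking $X$ uniform and $U=X_0$ gives $(1-\alpha)l$ in both states. Hence $R_{\rm SL}=(1-\alpha)l$.

Encode each bit track separately, with the code of Theorem 2 for an eavesdropper who has only type II access. The tracks of $X_0$ are noiseless for the receiver, and each supports rate $1-\alpha$. Every other track is an erasure channel of capacity $(1+\alpha)/2$ and supports rate $(1-\alpha)/2$.

Send one message on $X_0$, and the two shares of an independent message on $X_1$ and $X_2$. In state $s$, the eavesdropper has only type II access to $X_0$ and $X_{3-s}$. Lemma 1 and the independence of the tracks give strong secrecy. The rate approaches
$$(1-\alpha)(l+m/2)=R_{\rm SL}+\tfrac14(\Lambda-R_{\rm SL}).$$

## VI. Preliminaries for the converses

Fix a sequence of codes that achieves a rate $R$.

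### A. Reduction to memoryless eavesdroppers

Generate the outputs $Z_s^i\triangleq Z^i(s)$, for all $i$ and $s$, independently given $X^{1:n}$. Write $Z_s\triangleq(Z_s^i)_i$. Let $\mathcal P$ be an independent random set of density $\alpha$, and let $\Omega\triangleq(\mathcal P,X[\mathcal P])$. The next lemma is the usual comparison of type II access with erasures, as in [9], [10].

**Lemma 2.** We have $H(M|Y^{1:n})=o(n)$, and $I(M;\Omega Z_s)=o(n)$ for every $s$.

*Proof.* See Appendix A. ∎

Let $\widetilde Z(s)$ be the channel that outputs $X$ with probability $\alpha$ and $Z(s)$ otherwise, together with a flag that indicates the case. Then $\Delta_s(U)=I(U;Y)-I(U;\widetilde Z(s))$.

Apply the minimax theorem to the closed convex hull of the vectors $(\Delta_s(U))_s$. It gives a distribution $(\lambda_s)$ on $\mathfrak S$ such that
$$\textstyle\sum_s\lambda_s\Delta_s(U)\le R_{\rm SL}\quad\text{for all }(U,X).\tag{2}$$
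Draw $S^1,\dots,S^n$ independently from $(\lambda_s)$, and define
$$W^i\triangleq Z^i_{S^i},\qquad W\triangleq(W^i)_i,\qquad\Gamma\triangleq\mathbb E\,I(M;W|\Omega)\ge0.$$
In Sections VI–VIII, information quantities are computed for fixed states and fixed auxiliary index sets, and $\mathbb E$ averages over these choices.

**Lemma 3.** We have $n(R-R_{\rm SL})\lesssim\Gamma$.

*Proof.* For memoryless channels with outputs $Y$ and $V$, the Csiszár–Körner converse [3] gives
$$I(M;Y^{1:n})-I(M;V^{1:n})\le n\max_{p_{UX}}\,[I(U;Y)-I(U;V)].$$
Take $V=(S,\widetilde Z(S))$ with $S\sim(\lambda_s)$. By (2), the right side is at most $nR_{\rm SL}$. Moreover, $I(M;V^{1:n})\le I(M;\Omega)+\Gamma$. Now apply Lemma 2. ∎

### B. Two submodular functions

For a subset $\mathcal O$ of the outputs $\{Z_s^i\}$, define
$$f(\mathcal O)\triangleq I(X^{1:n};\mathcal O|\Omega),\qquad f_M(\mathcal O)\triangleq I(X^{1:n};\mathcal O|\Omega M).$$
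For an output $o\notin\mathcal O$, we have $f(o|\mathcal O)=H(o|\mathcal O\Omega)-H(o|X^{1:n})$. This is nonnegative and nonincreasing in $\mathcal O$, so $f$ is monotone and submodular. The same holds for $f_M$.

Since $f(\mathcal O)-f_M(\mathcal O)=I(M;\mathcal O|\Omega)$, Lemma 2 gives, uniformly over $\mathcal O\subseteq Z_s$,
$$f(\mathcal O)\lesssim f_M(\mathcal O).\tag{3}$$
For every $s$, we also have
$$\Gamma\le\mathbb E\,I(M;WZ_s|\Omega)\lesssim\mathbb E f(W|Z_s),\tag{4}$$
$$nR\lesssim H(M|\Omega Z_s)\lesssim H(X^{1:n}|\Omega Z_s).\tag{5}$$
The last step uses $H(M|X^{1:n})\le H(M|Y^{1:n})=o(n)$.

## VII. Proof of Theorem 3

By Section V-C, it remains to prove (1). Write $\lambda=\lambda_1$ and $\mu=\lambda_2$. If $\lambda\mu=0$, then $\Gamma=o(n)$ and $R\le R_{\rm SL}$. Since (5) gives $R\le\Lambda$, (1) follows. Assume from now on that $\lambda\mu>0$.

Let $\mathcal T=\{i:S^i=1\}$, so that $W=Z_1[\mathcal T]\cup Z_2[\mathcal T^c]$. Define
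$$a\triangleq\sum_if(Z_1^i|Z_2^i),\qquad b\triangleq\sum_if(Z_2^i),\qquad c\triangleq\sum_iH(X^i|\Omega Z_1^iZ_2^i).$$
The chain rule gives
$$a+b+c=\textstyle\sum_iH(X^i|\Omega)\le n\Lambda.\tag{6}$$
By (4) and submodularity,
$$\Gamma\lesssim\mathbb Ef(Z_1[\mathcal T]\,|\,Z_2)\le\lambda a.\tag{7}$$

The next lemma shows that part of the information in $W$ must concern the encoder's randomness.

**Lemma 4.** We have $\mathbb Ef_M(W)\ge\lambda\,\mathbb Ef_M(Z_1[\mathcal T])+\mu f_M(Z_2)$.

*Proof.* At position $i$, the set $W$ contains exactly one of $Z_1^i$ and $Z_2^i$. Include them instead independently, with probabilities $\lambda$ and $\mu$. Given the selection $\mathcal O$ at the other positions, this lowers the mean of $f_M$ by
$$\lambda\mu\big[f_M(Z_1^i|\mathcal O)+f_M(Z_2^i|\mathcal O)-f_M(\{Z_1^i,Z_2^i\}|\mathcal O)\big]\ge0.$$
Making this change at every position yields $\mathbb Ef_M(W)\ge\mathbb Ef_M(Z_1[\mathcal T]\cup Z_2[\mathcal T'])$, where $\mathcal T'$ has density $\mu$ and is independent of $\mathcal T$.

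Next, we use the sampling inequality of [14]. For fixed $\mathcal O$, the chain rule and submodularity give
$$\mathbb Ef_M(Z_2[\mathcal T']|\mathcal O)\ge\mu\sum_if_M(Z_2^i|\mathcal O\cup Z_2^{1:i-1})=\mu f_M(Z_2|\mathcal O)\ge\mu\,[f_M(Z_2)-f_M(\mathcal O)].$$
Take $\mathcal O=Z_1[\mathcal T]$, add $f_M(\mathcal O)$ to both sides, and average over $\mathcal T$. ∎

We obtain
$$\Gamma=\mathbb Ef(W)-\mathbb Ef_M(W)\overset{(a)}{\lesssim}\mu\big[\mathbb Ef(Z_1[\mathcal T])+b-f(Z_2)\big],\tag{8}$$
where $(a)$ uses $\mathbb Ef(W)\le\mathbb Ef(Z_1[\mathcal T])+\mu b$, Lemma 4, and (3). On the other hand,
$$\begin{aligned}nR&\overset{(b)}{\lesssim}f(Z_2|Z_1)+c\ \overset{(c)}{\le}\ \mathbb Ef(Z_2|Z_1[\mathcal T])+c\\&=f(Z_2)+\mathbb Ef(Z_1[\mathcal T]\,|\,Z_2)-\mathbb Ef(Z_1[\mathcal T])+c\\&\overset{(d)}{\le}f(Z_2)+\lambda a-\mathbb Ef(Z_1[\mathcal T])+c,\end{aligned}\tag{9}$$
where $(b)$ uses (5) and $H(X^{1:n}|\Omega Z_1Z_2)\le c$, $(c)$ uses submodularity, and $(d)$ uses (7).

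Divide (8) by $\mu$ and add (9). The multi-letter terms cancel, leaving
$$\Gamma/\mu+nR\lesssim\lambda a+b+c.$$
By (7), $\mu\Gamma/\lambda\lesssim\mu a$. Adding this inequality and using (6), we get
$$\Big(\frac1{\lambda\mu}-1\Big)\Gamma+nR\lesssim n\Lambda.$$
The coefficient of $\Gamma$ is at least 3. Lemma 3 then gives $3(R-R_{\rm SL})+R\le\Lambda$, which proves (1). ∎

## VIII. Proof of Theorem 4

Draw two more independent states $S,S'\sim(\lambda_s)$, and define
$$a\triangleq\sum_i\mathbb Ef(Z_{S'}^i|Z_S^i),\qquad b\triangleq\sum_i\mathbb Ef(Z_S^i),\qquad c\triangleq\sum_i\mathbb EH(X^i|\Omega Z_S^iZ_{S'}^i).$$
As before, $a+b+c\le n\Lambda$. Averaging (4) over $S$ and using submodularity gives
$$\Gamma\lesssim a.\tag{10}$$

### A. Bounds from pairs of states

For $s\ne s'$, we have $f(Z_{s'}^i|Z_s^i)+f(Z_s^i|Z_{s'}^i)\le H(X^i|\Omega)$. The terms with $s=s'$ vanish. Therefore,
$$a\le\tfrac12\Big(1-\sum_s\lambda_s^2\Big)n\Lambda\le\frac{k-1}{2k}\,n\Lambda.$$

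If $Z(s)$ consists of the bits in $\mathcal J_s$, then $f(Z_{s'}^i|Z_s^i)\le(1-\alpha)|\mathcal J_{s'}\setminus\mathcal J_s|$. With $\rho_j\triangleq\mathbb P[j\in\mathcal J_S]$, this gives
$$a\le n(1-\alpha)\sum_{j=1}^m\rho_j(1-\rho_j)\le n\Lambda/4.$$

In both cases, we conclude by (10) and Lemma 3. Section V-C with $l=0$ shows that $1/4$ is sharp; for $k>2$, add states with $\mathcal J_s=\emptyset$.

### B. A bound that does not depend on $k$

Let $\gamma\triangleq1-1/e$. The next lemma is an instance of the correlation gap inequality [15], [16].

**Lemma 5.** We have $\mathbb Ef_M(W)\ge\gamma\,\mathbb Ef_M(Z_S)$.

*Proof.* Let $y(t)=\mathbb Ef_M(W[\mathcal T])$, where $\mathcal T$ is an independent set of density $t$. By monotonicity and submodularity,
$$\mathbb Ef_M(Z_S)\le y(t)+\sum_i\mathbb Ef_M\big(Z_S^i\,\big|\,W[\mathcal T\setminus\{i\}]\big)=y(t)+y'(t).$$
The equality holds because $S$ and $S^i$ have the same law, and both are independent of $\mathcal T$ and of $(S^j)_{j\ne i}$. Multiply by $e^t$ and integrate over $[0,1]$, using $y(0)=0$. ∎

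By (5), (3), and submodularity,
$$nR\lesssim\mathbb Ef(Z_{S'}|Z_S)+c\lesssim\mathbb Ef_M(Z_S)+c.$$
Since $\mathbb Ef(W)\le b$, Lemma 5 gives $\Gamma\lesssim b-\gamma(nR-c)$. Adding (10) yields
$$2\Gamma+\gamma nR\lesssim a+b+\gamma c\le n\Lambda.$$
By Lemma 3 and $R_{\rm SL}\ge0$, we get $(2+\gamma)(R-R_{\rm SL})\le\Lambda$. Finally, $1/(2+\gamma)=e/(3e-1)$. ∎

## IX. Proof of Theorem 5

Part 1 was proved in Section V-B. For part 2, we give the receiver an advantage over eavesdropper $s$ near one input bias $p_s$. The difficulty is to rule out a code in which the same input symbol has bias $p_s$ for eavesdropper $s$, for many $s$ at once.

### A. Mixtures of channels

Fix binary-input channels $T_1,\dots,T_J$ with information functions $\iota_1,\dots,\iota_J$. Assume that $T_1$ is noiseless, so that $\iota_1=h$. For $v\in\mathbb R^J$, write $\iota_v\triangleq\sum_jv_j\iota_j$, and let $e_1$ be the first unit vector.

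Call $w\in\mathbb R^J$ *admissible* if $w_j\ge0$ for all $j$ and $\sum_jw_j\le1$. The channel $T_w$ uses $T_j$ with probability $w_j$ and reveals $j$. With the remaining probability, it erases the input. For the output $O^{1:n}$ of $T_w$ under the given code, define
$$F(w)\triangleq\tfrac1nI(X^{1:n};O^{1:n}),\qquad F_M(w)\triangleq\tfrac1nI(X^{1:n};O^{1:n}|M),$$
$$\Phi(w)\triangleq F(w)-F_M(w)=\tfrac1nI(M;O^{1:n}).$$

**Lemma 6.** Let $w$ and $w'$ be admissible.

1. If $\iota_{w'}\ge\iota_w$, then $F(w')\ge F(w)$ and $F_M(w')\ge F_M(w)$.
2. If $\iota_{w'}-\iota_w$ is concave, then $\Phi(w')\ge\Phi(w)$.
3. Let $\delta>0$, and assume that $w(t)\triangleq w+te_1$ is admissible for $t\in[0,\delta]$. There is a probability measure $\nu$ on $[0,1]$ such that
$$\frac1\delta\int_0^\delta\big[F(w(t))-F(w(t)-v)\big]dt\le\int\iota_v\,d\nu+\frac{\|v\|_1^2}{2\delta}$$
for every $v$ for which all the vectors $w(t)-v$ are admissible. The measure $\nu$ does not depend on $v$.

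Parts 1 and 2 express the known tensorization of the more capable and less noisy orders [19]. Part 3 adapts the pinning argument of [17], [18].

*Proof.* Conditioning on the component used at each position shows that $F$ and $F_M$ are polynomials in $w$. Let $V_j^i$ be a fresh output of $T_j$ on input $X^i$. Let $O^{-i}$ and $O^{-ii'}$ denote $O^{1:n}$ with the indicated positions removed. Differentiation gives
$$\partial_jF=\frac1n\sum_iI(X^i;V_j^i|O^{-i})=\mathbb E\,\iota_j(\pi),\tag{11}$$
$$\partial_j\partial_{j'}F=-\frac1n\sum_{i\ne i'}I(V_j^i;V_{j'}^{i'}|O^{-ii'}),\tag{12}$$
where $\pi=\mathbb P[X^i=1|O^{-i}]$ at a uniformly chosen position $i$. Similarly, $\partial_jF_M=\mathbb E\,\iota_j(\pi_M)$, where $\pi_M=\mathbb P[X^i=1|O^{-i},M]$ satisfies $\mathbb E[\pi_M|\pi]=\pi$.

Integrating these first derivatives along the segment from $w$ to $w'$ proves part 1. Together with Jensen's inequality, it also proves part 2.

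By data processing in (12), $0\le-\partial_j\partial_{j'}F\le-\partial_1^2F$. Taylor's formula therefore gives
$$F(w(t))-F(w(t)-v)\le v\cdot\nabla F(w(t))-\|v\|_1^2\int_0^1(1-\theta)\,\partial_1^2F(w(t)-\theta v)\,d\theta.$$
By (11), $0\le\partial_1F\le1$. Hence $-\int_0^\delta\partial_1^2F(w(t)-\theta v)\,dt\le1$ for each $\theta$. Average over $t$, and let $\nu$ be the law of $\pi$ under $T_{w(t)}$, with $t$ uniform on $[0,\delta]$. This proves part 3. ∎

**Lemma 7.** Let $\varphi\in C^2[0,1]$ vanish at 0 and 1, and let $\eta>0$. There is a finite real linear combination $G\in C^2[0,1]$ of information functions such that
$$\varphi(p)\le G(p)\le\varphi(p)+\eta p(1-p),\qquad|G''-\varphi''|\le\eta.$$

*Proof.* See Appendix B. ∎

### B. Construction of the channels

Fix $\eta\in(0,1)$. The following choices are made in order.

*Wide bumps.* Choose distinct points $p_s\in(\frac14,\frac34)$. Choose $C^2$ functions $\bar\varphi_s$ with values in $[0,1]$ and disjoint supports in $(\frac14,\frac34)$, such that $\bar\varphi_s=1$ near $p_s$. Lemma 7, applied to $\bar\varphi_s+\eta p(1-p)$, gives functions $\bar G_s$ with
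$$\bar G_s\ge\bar\varphi_s+\eta p(1-p),\qquad\textstyle\sum_s\bar G_s\le1+k\eta/2.\tag{13}$$
Let $K$ be the largest $\ell_1$ norm of their coefficient vectors.

*Narrow bumps.* Choose $\omega>0$ such that $\bar\varphi_s=1$ on $\mathcal I_s\triangleq[p_s-\omega,p_s+\omega]$ for every $s$, and
$$\omega^2(3+8K^2/\eta)\le\eta\min_sc_s.\tag{14}$$
Choose $C^2$ functions $\varphi_s$ with values in $[0,1]$, support in $\mathcal I_s$, and $\varphi_s(p_s)=1$. Let $G_s$ be given by Lemma 7 for $\varphi_s$. Then $0\le G_s\le\bar G_s$, and $|G_s''|\le1$ outside $\mathcal I_s$.

*Concave corrections.* Read state indices modulo $k$. Apply Lemma 7 with tolerance 1 to the function that vanishes at 0 and 1 and has second derivative $-|G_{s+1}''|-1$. This gives $\Psi_s$ with
$$-|G_{s+1}''|-2\le\Psi_s''\le-|G_{s+1}''|.\tag{15}$$
Thus $\Psi_s$ is concave, and $|\Psi_s''|\le3$ on $\mathcal I_s$.

*The channels.* List all the channels used so far, with the noiseless channel first. Write $\bar G_s=\iota_{\bar v_s}$, $G_s=\iota_{v_s}$, and $\Psi_s=\iota_{u_s}$. Enlarging the list only adds zero coefficients, so $\|\bar v_s\|_1\le K$. Choose $w$ with positive entries, $w_1>\alpha$, and $\sum_jw_j<1$. Set
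$$\delta\triangleq\kappa K^2/\eta,\qquad w^{(s)}\triangleq w+\delta e_1+\kappa u_s-\kappa c_sv_s.$$
Take $\kappa>0$ small enough that $w^{(s)}_1>\alpha$ and all the perturbations of $w$ used below are admissible.

The main channel is $T_w$. The channel to $Z(s)$ is the mixture with weight vector $(w^{(s)}-\alpha e_1)/(1-\alpha)$. Then $\widetilde Z(s)$ is equivalent to $T_{w^{(s)}}$.

### C. Single-letter rates

Let $p=\mathbb P[X=1]$ and $p_U=\mathbb P[X=1|U]$. Then
$$\Delta_s(U)=g_s(p)-\mathbb Eg_s(p_U),\qquad g_s\triangleq\kappa c_sG_s-\kappa\Psi_s-\delta h.$$
By (15), $\sum_sg_s$ is convex. Hence $\sum_s\Delta_s(U)\le0$ for every $U$, and $R_{\rm SL}=0$.

Since $-\kappa\Psi_s-\delta h$ is convex and $0\le G_s\le1+\eta$, we have $C_s\le\kappa c_s(1+\eta)$. For a lower bound, let $p_U=p_s\pm\omega$ with equal probability. Using $|h''|\le8$ on $[\frac14,\frac34]$ and (14), we get
$$C_s\ge\kappa c_s(1-\eta/4)-\tfrac12\omega^2(3\kappa+8\delta)\ge\kappa c_s(1-\eta).\tag{16}$$

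### D. Upper bound for arbitrary codes

For every $s$ and every $t\in[0,\delta]$,
$$\begin{aligned}R-o(1)&\overset{(a)}{\le}\Phi(w)-\Phi(w^{(s)})\\&\overset{(b)}{\le}\Phi(w(t))-\Phi(w(t)-\kappa c_sv_s)\\&\overset{(c)}{\le}F(w(t))-F(w(t)-\kappa c_sv_s)\\&\overset{(d)}{\le}F(w(t))-F(w(t)-\kappa c_s\bar v_s).\end{aligned}$$
Here $(a)$ is Lemma 2. Step $(b)$ uses part 2 of Lemma 6, since $th$ and $(\delta-t)h+\kappa\Psi_s$ are concave. Step $(c)$ uses part 1 for $F_M$, since $G_s\ge0$. Step $(d)$ uses part 1 for $F$, since $G_s\le\bar G_s$.

Average over $t$ and apply part 3 of Lemma 6. With the same measure $\nu$ for all states,
$$R-o(1)\le\kappa c_s\int\bar G_s\,d\nu+\frac{\kappa^2c_s^2K^2}{2\delta}\le\kappa c_s\Big(\int\bar G_s\,d\nu+\frac\eta2\Big).$$
Divide by $\kappa c_s$ and sum over $s$. By (13), $R\sum_s(\kappa c_s)^{-1}\le1+k\eta$. Together with (16), this gives
$$C\le\frac{1+k\eta}{1-\eta}\,R_{\rm H}.$$
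Taking $\eta$ small enough proves part 2. ∎

## X. Extension to a comparison with the main channel

Theorem 3 might suggest a similar bound with $\Lambda$ replaced by the Shannon capacity $C_Y$ of the main channel. For such a bound, no constant below one is possible.

**Theorem 6.** For every integer $\ell\ge3$, there is a channel with $k=2$, $\alpha=0$, $|\mathcal X|=2\ell^2$, and $R_{\rm SL}=0$, on which explicit codes achieve every rate below $(1-2/\ell)C_Y>0$.

*Proof.* Let $L=\ell^2$ and $X=(D,Q)\in\{0,1\}\times\{1,\dots,L\}$. Set $Z(1)=Q$ and $Z(2)=Q+D$, with addition over the integers. Let $Y$ be the output of a binary symmetric channel with input $D$ and crossover probability $(1-\theta)/2$, where $\theta=1/(3L)$. Then $C_Y\ge\theta^2/2$.

For every $(U,X)$, with information measured in nats in this display,
$$\begin{aligned}I(U;Y)&\overset{(a)}{\le}\frac{4\theta^2}{1-\theta^2}\operatorname{Var}\mathbb E[D|U]\overset{(b)}{\le}\frac{8\theta^2}{1-\theta^2}\sum_s\operatorname{Var}\mathbb E[Z(s)|U]\\&\overset{(c)}{\le}\frac{4\theta^2L^2}{1-\theta^2}\sum_sI(U;Z(s))\le\frac12\sum_sI(U;Z(s)).\end{aligned}$$
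Step $(a)$ bounds relative entropy by the $\chi^2$ divergence, and $(b)$ uses $D=Z(2)-Z(1)$. Step $(c)$ is Pinsker's inequality for variables in an interval of length $L$. Hence $R_{\rm SL}=0$.

Now form a binary-input channel as follows. Given $D$, draw $Q$ uniformly and transmit the same pair $(D,Q)$ for $m=18\ell^3$ channel uses. Repetition gives neither eavesdropper additional information. For uniform $D$, we have $I(D;Z(1))=0$ and $I(D;Z(2))=1/L$.

The binary symmetric channel contracts mutual information by a factor $\theta^2$ [20]. Therefore,
$$I(D;Y^j|Y^{1:j-1})=C_Y-I(Y^j;Y^{1:j-1})\ge C_Y-\theta^2(j-1)C_Y.$$
Apply Theorem 2 to the binary-input channel just formed. Since $m\theta^2=2/\ell$, the rate per original channel use approaches at least
$$C_Y\Big(1-\frac{m\theta^2}2\Big)-\frac1{mL}\ge C_Y\Big(1-\frac2\ell\Big).$$
This proves the theorem. ∎

## XI. Concluding remarks

For a known main channel and two candidate eavesdroppers, Theorem 3 gives the sharp limit on improving the time-shared single-letter rate. For binary inputs and any number of candidates, Theorem 5 shows that secret sharing across the codes of [1] gives a guarantee that no code improves by a constant factor on all channels.

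Two questions are left open. For $k\ge3$, we only locate the largest value of $(C-R_{\rm SL})/\Lambda$ between $1/4$ and the constant in Theorem 4. For binary inputs, Theorems 3 and 4 apply, but we have not determined the largest additive gap.

## Appendix A: Proof of Lemma 2

The first claim is Fano's inequality, which also gives $H(M)=O(n)$.

For the second claim, form $\mathcal A\subseteq\mathcal P$ by keeping the first $\lfloor\alpha N\rfloor$ elements of $\mathcal P$ in each block, or all of them if there are fewer. Then $\mathcal A\in\mathbb A$. The variance of the binomial distribution gives $\mathbb E|\mathcal P\setminus\mathcal A|\le B(\sqrt N+1)$. Since $\mathcal P$ is independent of $(M,X^{1:n},Z_s)$,
$$I(M;\Omega Z_s)\le\max_{\mathcal A'\in\mathbb A}I(M;Z_s,X[\mathcal A'])+B(\sqrt N+1)\log|\mathcal X|=o(n).$$
This proves the lemma. ∎

## Appendix B: Proof of Lemma 7

For $\beta\in(0,1)$, consider the Z-channel that maps 0 to 0, and maps 1 to 1 with probability $\beta$. Its information function $\zeta_\beta(p)=h(\beta p)-ph(\beta)$ vanishes at 0 and 1, and
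$$-\frac{\ln2}\beta\,\zeta_\beta''(p)=\frac1p+\frac\beta{1-\beta p}.$$
Hence every function $\frac\beta{1-\beta p}-\frac{\beta'}{1-\beta'p}$ is the second derivative of a linear combination of information functions, and that combination lies in $C^2[0,1]$.

These differences span a dense subspace of $C[0,1]$. To see this, suppose that a finite signed measure $\sigma$ annihilates them. Then $\sum_{j\ge0}\beta^{j+1}\int p^j\,d\sigma$ is constant in $\beta$. All moments of $\sigma$ vanish, so $\sigma=0$.

We can therefore choose $G$ with $|G''-\varphi''+\eta/2|\le\eta/2$, that is, $-\eta\le(G-\varphi)''\le0$. Since $G-\varphi$ vanishes at both endpoints, $0\le G-\varphi\le\eta p(1-p)/2$. ∎
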